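# Point Identification with Nonlinear Measurements of a Latent Regressor and Arbitrarily Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a latent variable that is observed through several unknown nonlinear measurement functions, when the errors of different sources may depend on one another in any way. Such dependence is hard to exclude when the sources are language models trained on overlapping text. We show that nonlinearity can replace independence across sources. The error vector is independent of the latent variable and has an unknown joint law. The outcome is restricted only through its conditional mean, so it may be binary or heteroskedastic. Two sources point identify a strictly monotone regression function, the latent distribution, the measurement functions and the joint error law, provided the latent support has a finite endpoint at which one source is curved in a way that does not recur. For analytic measurement functions that do not trace a plane curve, no support or monotonicity condition is needed. A nonconstant regression is then identified for every error law if and only if the measurement curve is not linear plus periodic. The proof rests on the geometry of sums of two curves and on the method behind Lie's theorem on translation surfaces. Counterexamples show that the endpoint cannot be dropped for plane curves. In the quadratic specification of Ogut and Yin (2026), the structural coefficient has a closed-form root-$n$ estimator unless the latent variable is normal.

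## 1 Introduction

Many regressors in current empirical work are scores assigned by language models. Occupational exposure to artificial intelligence is a leading example. Several models read the same task descriptions under the same rubric, and each reports the underlying exposure on its own nonlinear scale. The scores are highly correlated. Their agreement may reflect exposure, or it may reflect mistakes that the models have in common.

Ogut and Yin (2026) formalize this setting. Each source is an unknown smooth function of a latent regressor plus an error. They bound differences in curvature across sources and obtain a narrow interval for the structural coefficient, which collapses to a point when the sources are linear. Like other repeated-measurement methods, theirs requires the errors of different sources to be orthogonal. They list correlated errors as a failure mode and note that shared training data make such errors plausible.

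The consequences can be large. Suppose the sources are linear and share an error that enters in proportion to their loadings and has the same variance as the latent regressor. The symmetric estimator of Ogut and Yin then converges to $\beta/\sqrt2$. Residual correlations give no warning, because the common factor absorbs the shared error.

This paper asks what can be learned when dependence across source errors is left unrestricted. The answer reverses the roles of linearity and curvature. Linear sources do not identify the model. Sources that are curved relative to one another identify all of it, under the conditions described next.

Theorem 1 needs only two sources. The latent support has a finite endpoint, as it does for bounded scores, and the regression function is strictly monotone. The measurement functions are unknown and twice continuously differentiable. It is enough that one source has nonzero curvature at the endpoint, relative to the average of the sources, and that its initial arc is not repeated exactly elsewhere.

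Theorem 2 removes the endpoint and the monotonicity. It applies to analytic measurement functions whose joint curve does not lie in a plane, which requires at least three sources. The latent density is arbitrary and the regression function need only be nonconstant. The only obstruction is periodicity of the curve.

Theorem 3 shows that the obstructions are real. Periodic curves, including straight lines, are not identified under suitable errors. Plane curves without an endpoint can also fail, and one such failure is the benchmark with a normal regressor and quadratic sources. We also give a consistent nonparametric estimator and, for the quadratic specification, a closed-form estimator with the parametric rate.

The mechanism is geometric. Two observationally equivalent structures define two curves, and the sums of a point on one curve and a point on the other sweep out a surface. Differences between the two regression functions must cancel among the pairs that have the same sum. For parallel lines the surface degenerates, and a continuum of pairs is available for cancellation. For curves, few pairs share a sum. We show that they can cancel only if the two structures coincide.

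The closest antecedents are Schennach (2004), Hu and Schennach (2008), Schennach and Hu (2013), and Gassiat, Le Corff, and Lehéricy (2022). The first two restrict the dependence between measurement errors. The last two can dispense with a second measurement, but then need an additive outcome disturbance that is fully independent of the regressor and its error. That requirement excludes binary outcomes such as employment. We know of no earlier result that identifies a nonparametric regression from repeated measurements with neither type of restriction. Section 3.5 gives further comparisons.

Section 2 states the model. Section 3 contains the identification results, Section 4 treats estimation, and Section 5 concludes. All proofs are in Appendix A.

## 2 The Measurement Model with Dependent Errors

### 2.1 Setup

The analyst observes an outcome $Y$ and a vector $M$ of $S\ge2$ measurements of a latent scalar $E$:

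$$
Y=g(E)+\varepsilon,\qquad M=\mu(E)+U. \tag{1}
$$

The regression function $g$, the *measurement curve* $\mu=(\mu_1,\dots,\mu_S)$, and all distributions are unknown. Controls can be accommodated by conditioning on them throughout.

### 2.2 Assumptions

**Assumption 1. Latent scale.**
The variable $E$ has a density $f$, and $S^{-1}\sum_s\mu_s(e)=e$.

**Assumption 2. Errors.**
The vector $U$ is independent of $E$ and has mean zero. Moreover, $\mathbb E|Y|<\infty$ and $\mathbb E[\varepsilon\mid E,U]=0$.

**Assumption 3. Characteristic function.**
The characteristic function of $M$ is nonzero on a dense subset of $\mathbb R^S$.

### 2.3 Discussion of the assumptions

Assumption 1 uses the consensus normalization of Ogut and Yin (2026), with $E$ expressed in the units of the average score. When $g(e)=\alpha+be$, their standardized coefficient is $\beta=b\,\mathrm{sd}(E)$. Curvature is relative under this normalization. With two increasing sources, $\mu_1$ is convex exactly when it is a convex transformation of $\mu_2$. We do not require the individual $\mu_s$ to be monotone.

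Assumption 2 does not restrict the dependence among the coordinates of $U$. The errors may contain any number of common factors, including one aligned with the loadings, and their law may be discrete or singular. In exchange, $U$ is fully independent of $E$, whereas Ogut and Yin restrict only its conditional means and variances. The two sets of assumptions are therefore not nested. The condition on $\varepsilon$ is the mean form of the usual assumption of nondifferential measurement error.

Assumption 3 concerns observables only. It holds whenever $\mathbb Ee^{c\|M\|}<\infty$ for some $c>0$, because the characteristic function is then real analytic.

### 2.4 Triples and model classes

For $t\in\mathbb R^S$, define

$$
F(t)=\int e^{it\cdot\mu(e)}f(e)\,de,\qquad G(t)=\int e^{it\cdot\mu(e)}g(e)f(e)\,de .
$$

A *triple* is a collection $(f,\mu,g)$ that satisfies Assumption 1, with $gf$ integrable and $F$ nonzero on a dense set. Any structure satisfying Assumptions 1 through 3 determines a triple. The *translate* of a triple by $v\in\mathbb R^S$ is

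$$
\big(f(\cdot-\bar v),\ \mu(\cdot-\bar v)+v,\ g(\cdot-\bar v)\big),
$$

where $\bar v$ is the average of the coordinates of $v$.

The main results use three classes of triples. In the first two, the support of $E$ is an interval $I=[e_0,e_1]$ or $I=[e_0,\infty)$, the density is positive almost everywhere on $I$, and $g$ is continuous on $I$. A finite right endpoint can be handled by reflection.

- In $\mathcal B_1$, $\mu$ is $C^1$ on $I$, and each $\mu_s'$ is monotone on some right neighborhood of each point. This covers measurement functions with finitely many inflections.
- In $\mathcal B_2$, $\mu$ is $C^2$ on $I$.
- In $\mathcal A$, $\mu$ is real analytic on an open interval $J$ with $\mathbb P(E\in J)=1$, and $f$ and $g$ are unrestricted. We always take $J$ to be the largest interval to which $\mu$ extends analytically.

A structure is *identified in a class* if every structure that satisfies Assumptions 1 through 3, has its triple in that class, and generates the same law of $(Y,M)$ agrees with it. Agreement means the same $f$, the same law of $U$, and the same $\mu$ and $g$ almost everywhere on $\{f>0\}$.

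## 3 Identification

Section 3.1 eliminates the error law. Sections 3.2 and 3.3 give the two identification theorems, and Section 3.4 describes the failures.

### 3.1 The balance condition

Under Assumption 2, $\mathbb E[e^{it\cdot M}]=F(t)\varphi_U(t)$ and $\mathbb E[Ye^{it\cdot M}]=G(t)\varphi_U(t)$, where $\varphi_U$ is the characteristic function of $U$. The ratio $G/F$ is therefore observable. We call two triples *balanced* if

$$
F\tilde G=G\tilde F\quad\text{on }\mathbb R^S. \tag{2}
$$

**Proposition 1. Observational equivalence.**

(i) If two structures satisfy Assumptions 1 through 3 and generate the same law of $(Y,M)$, their triples are balanced. If in addition one triple is a translate of the other, the two structures agree.

(ii) Conversely, suppose two triples are balanced and that $\mu(E)$ and $\tilde\mu(\tilde E)$ are integrable. Then the first triple and a translate of the second generate the same law of $(Y,M)$, for suitable errors satisfying Assumptions 2 and 3.

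By uniqueness of Fourier transforms, (2) says that the signed density

$$
w(x,y)=f(x)\tilde f(y)\{\tilde g(y)-g(x)\}
$$

has zero image under the map

$$
\Sigma(x,y)=\mu(x)+\tilde\mu(y). \tag{3}
$$

The identification problem is to determine when this can happen.

### 3.2 Two sources

**Theorem 1. Identification with an endpoint.**
Suppose Assumptions 1 through 3 hold, the true triple belongs to $\mathcal B_1$ or $\mathcal B_2$, and $g$ is strictly monotone. Suppose that some source $s$ satisfies two conditions.

(a) *Curvature at the endpoint.* For $\mathcal B_1$, $\mu_s'$ is strictly monotone on a right neighborhood of $e_0$. For $\mathcal B_2$, $\mu_s''(e_0)\ne0$.

(b) *No recurrence.* There is no interior point $e$ of $I$ such that $\mu_s'(e+x)=\mu_s'(e_0+x)$ for all small $x\ge0$.

Then every triple in the same class that is balanced with the true triple is a translate of it. Hence the structure is identified in that class.

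Both conditions hold if $\mu_s''$ never vanishes. Thus two sources suffice whenever one has positive curvature relative to the other, however small.

Conditions (a) and (b), and the monotonicity of $g$, are required only of the true structure. Competing structures range over the whole class and may be linear. The location of the endpoint is unknown, and the density may vanish there at any rate.

### 3.3 Three or more sources

For a triple in $\mathcal A$, call $\mu$ *periodic* if $\mu'(e+P)=\mu'(e)$ on a nonempty open set for some $P>0$. By analytic continuation, this means that $J=\mathbb R$ and that $\mu$ is a linear function plus a periodic one. Affine curves are periodic. Polynomial curves of degree at least two are not.

**Theorem 2. Identification from a space curve.**
Suppose Assumptions 1 through 3 hold, the true triple belongs to $\mathcal A$, and $g(E)$ is not almost surely constant. Suppose that $\mu(J)$ is not contained in a two-dimensional affine plane and that $\mu$ is not periodic. Then every triple in $\mathcal A$ that is balanced with the true triple is a translate of it. Hence the structure is identified in $\mathcal A$.

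The condition on $\mu(J)$ says that the functions $1,\mu_1,\dots,\mu_S$ span at least four dimensions. Three cubic sources will do if their derivatives are linearly independent. The latent density may be rough and may have gaps. The outcome may be a single binary variable, so it need not satisfy a completeness condition.

### 3.4 The Gaussian benchmark and other failures

Some variation in $g$ is necessary, because any two triples with the same constant $g$ are balanced. The next result addresses the geometric conditions.

**Theorem 3. Failures of identification.**
Each triple below is balanced with a triple that is not one of its translates. If $\mu(E)$ is integrable, it is therefore not identified for some distribution of the errors.

(i) *Periodic curves.* Take any triple with $\mu(e+P)=\mu(e)+v$ on $\mathbb R$, for some $P>0$. The second triple lies in $\mathcal A$ if the first does. It lies in $\mathcal B_j$ if the first does, $I$ is longer than $P$, and $f$ is continuous on $\mathbb R$ and positive inside $I$.

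(ii) *Plane curves without an endpoint.* Let $\psi$ be analytic and strictly convex on $\mathbb R$, with $\psi(e)\to\infty$ as $|e|\to\infty$. Let $c,\gamma\in\mathbb R^S$ have averages one and zero, with $\gamma\neq0$. For $\rho>0$, put $\psi_\rho(e)=\rho\psi(e/\rho)$. Then any two of the triples

$$
f_\rho\propto \exp(-\psi_\rho),\qquad \mu_\rho(e)=e\,c+\psi_\rho(e)\,\gamma,\qquad g_\rho=\psi_\rho' \tag{4}
$$

are balanced.

**Corollary 1. Exact conditions for analytic curves.**

(i) An analytic curve that lies in no plane yields identification in $\mathcal A$, for all admissible densities, nonconstant regressions and errors, if and only if it is not periodic.

(ii) Let $S=2$ and let $\mu_1$ be analytic on a neighborhood of $I$. Identification in $\mathcal B_1$ holds, for all admissible densities, strictly monotone regressions and errors, if and only if $\mu_1'$ has no period shorter than $I$.

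A linear outcome equation does not rescue linear sources. Let $\mu(e)=ec$, let $E$ be gamma distributed with shape $k$ and unit scale, and let $g(e)=e/k$. Then $G/F=(1-it\cdot c)^{-1}$ for every $k$, while $\beta=k^{-1/2}$.

Balance is preserved when the same affine function is applied to both regressions. Part (ii) therefore includes two familiar models.

- If $\psi(e)=e^2/(2\sigma^2)$, the regressor is normal, the sources are quadratic and the regression is linear. The competing triples have coefficients $\beta/\sqrt\rho$, which take every value of the same sign as $\beta$.
- If $\psi=\log\cosh$, $c=(1,1)$ and $\gamma=(1,-1)$, both sources are increasing and the regression $(1+\psi')/2$ is logistic. The outcome can be taken to be binary, since the law of $(Y,M)$ is then determined by the law of $M$ and by $\mathbb E[Y\mid M]$.

In (4) the latent density is tied to the measurement curve. For linear outcomes and convex curves, every failure requires such a tie. Let $\mathcal C$ be the class in which $S=2$, $f$ is $C^\infty$ and positive on $\mathbb R$, $g$ is affine, and $\mu_1$ is $C^\infty$ with $\mu_1''>0$.

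**Proposition 2. Failures without an endpoint are exceptional.**
Fix $\mu_1$. There are functions $h_\rho$, indexed by positive $\rho\ne1$ and depending only on $\mu_1$ and $\rho$, with the following property. Under Assumptions 1 through 3, a structure in $\mathcal C$ with this $\mu_1$ and nonzero slope is identified in $\mathcal C$ unless

$$
f(e)\propto\exp\{h_\rho(e)+c_1e+c_2\mu_1(e)\}
$$

for some $(\rho,c_1,c_2)$.

### 3.5 Relation to existing identification results

Kotlarski (1967) identifies a latent distribution from two measurements with independent errors. Schennach (2004) weakens independence between the errors to mean independence and treats nonlinear regression. Hu and Sasaki (2015) allow a polynomial measurement equation, and Hu and Schennach (2008) allow general nonclassical errors under conditional independence and injectivity. Hu (2025) permits arbitrary correlation within each of three blocks of measurements. All of these results restrict dependence between measurements or between blocks of them.

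A second line of work, beginning with Geary (1942) and Reiersøl (1950), uses independence of the outcome disturbance in place of a second measurement. The nonparametric results of Schennach and Hu (2013) and Gassiat, Le Corff, and Lehéricy (2022) could be applied to $Y$ and the average score if $\varepsilon$ were independent of $(E,U)$. Under a conditional mean restriction the average score is not enough, as Theorem 3(i) shows.

Other approaches use outside information. Schennach (2007) and De Nadai and Lewbel (2016) use instruments. Evdokimov and Zeleneev (2024) combine an instrument with a small-error approximation. Chen, Rambachan, and Tamer (2026) use external calibration to obtain bounds from language-model labels without independence.

Relation (2) is the cross-relation of multichannel blind deconvolution (Xu, Liu, Tong, and Kailath, 1995). There, uniqueness is derived from assumptions that the channels are coprime and of known length. Here it has to be derived from the fact that the measures lie on curves. The central step for Theorem 2 adapts the classical proof of Lie's (1882) theorem on surfaces that are sums of two curves in more than one way; see Griffiths (1976) and Little (1983). The identity behind (4) is the one that gives linear posterior means in Diaconis and Ylvisaker (1979).

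### 3.6 Scope of the results

The errors in (1) are additive. If a shared error $V$ enters before the nonlinearity, so that $M=\mu(E+V)+U$, the theorems apply to the regression on $E+V$ and do not separate $E$ from $V$.

We have not classified all failures for plane curves without an endpoint. Theorem 3 exhibits an infinite-dimensional family, and Proposition 2 limits the failures in the convex case with a linear outcome.

Finally, identification does not guarantee precision. The linear model is not identified, so nearly linear sources should be expected to carry little information.

## 4 Estimation and Inference

Let $(Y_i,M_i)$, $i=1,\dots,n$, be independent and identically distributed. Neither estimator below requires an estimate of the error law.

### 4.1 A minimum-distance estimator

Let $\pi$ be the standard normal law on $\mathbb R^S$. For a triple $\theta$, define

$$
D_n(\theta)=\int\Big|\frac1n\sum_{j=1}^n e^{it\cdot M_j}\{Y_jF_\theta(t)-G_\theta(t)\}\Big|^2\,d\pi(t).
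$$

The criterion is invariant to translation. We therefore center triples so that $\mathbb E_\theta[\mu(E)]=0$, and recover location from the sample mean of $M$.

**Proposition 3. Consistency.**
Suppose the conditions of Theorem 1 or Theorem 2 hold and $\mathbb E\|M\|<\infty$. Let $\Theta$ be a compact metric space of distinct centered triples from the corresponding class, containing the centered true triple $\theta_0$. Suppose that $F_\theta(t)$ and $G_\theta(t)$ are continuous in $\theta$ for each $t$, and that $\sup_\Theta\mathbb E_\theta|g(E)|<\infty$. Then any minimizer of $D_n$ over $\Theta$ converges to $\theta_0$ almost surely.

We do not claim a rate for this estimator.

### 4.2 A closed form for the quadratic specification

Suppose that $g(e)=\alpha+be$ and that one source $W=M_s$ is quadratic. Writing $\xi=E-\mathbb E[E]$,

$$
\mu_s(E)=\text{constant}+\ell\xi+q\xi^2 .
$$

Let $\bar M$ be the average score, and define the formal power series

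$$
R(u,v)=\frac{\mathbb E[(Y-\mathbb EY)e^{u\bar M+vW}]}{\mathbb E[e^{u\bar M+vW}]}=\sum_{j+l\ge1}k_{jl}\frac{u^jv^l}{j!\,l!}.
$$

The coefficient $k_{jl}$ is the joint cumulant of $Y$, $j$ copies of $\bar M$ and $l$ copies of $W$. The errors cancel from $R$, and the Hopf–Cole transformation gives Burgers' equation,

$$
R_v=\ell R_u+qR_{uu}+r\,(R^2)_u,\qquad r=q/b. \tag{5}
$$

Matching coefficients yields equations that are linear in $(\ell,q,r)$. The first three are

$$
\begin{aligned}
k_{01}&=\ell k_{10}+qk_{20},\\
k_{11}&=\ell k_{20}+qk_{30}+2rk_{10}^2,\\
k_{21}&=\ell k_{30}+qk_{40}+6rk_{10}k_{20}.
\end{aligned}
$$

Take the equations for the coefficients of $u^jv^l$ with $j\le N$ and $l\le1$. Insert sample cumulants and solve by least squares. Since $k_{10}=b\operatorname{Var}(E)$, the estimator of the standardized coefficient is

$$
\hat\beta=\operatorname{sign}(\hat k_{10})\,\big|\hat k_{10}\,\hat q/\hat r\big|^{1/2}.
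$$

**Theorem 4. Root-$n$ estimation.**
Suppose Assumptions 1 and 2 hold, $(Y,M)$ has moments of all orders, $b\ne0$ and $q\ne0$. If $E$ is not normal, the population system has rank three for every sufficiently large $N$. For each such fixed $N$, $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with mean zero, and the delta-method variance estimator is consistent.

The excluded case is unavoidable. When $E$ is normal and all sources are quadratic, Section 3.4 shows that $\beta$ is not identified for suitable errors. Theorem 4 is pointwise in the data-generating process, and it requires neither small curvature nor a support condition.

## 5 Conclusion

Disagreement among sources about the scale of a latent variable is identifying information. An additive error displaces the whole measurement curve without changing its shape, whereas a change in the latent variable moves along the curve. The two motions can be confused when the curve is straight or repeats itself, and in exceptional planar cases without an endpoint. Under the conditions of Theorems 1 and 2 they cannot, and the conditional mean of one outcome separates them for any dependence among the errors.

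This has an implication for design. When raters are likely to share mistakes, adding raters who use the same scale does not restore identification, while adding one whose scale is curved relative to the others can. Convergence rates for the nonparametric problem, and the extension to several latent regressors, remain open.

## Appendix A. Proofs

Write $[p,q]=p_1q_2-p_2q_1$ for $p,q\in\mathbb R^2$. Put $a=(f,gf)$ and $\tilde a=(\tilde f,\tilde g\tilde f)$, so that $w(x,y)=[a(x),\tilde a(y)]$. By antisymmetry, every triple is balanced with itself. Balance is preserved when either triple is translated.

### A.1 Proof of Proposition 1

(i) We have $F\varphi_U=\tilde F\varphi_{\tilde U}$ and $G\varphi_U=\tilde G\varphi_{\tilde U}$. Hence $(F\tilde G-G\tilde F)\varphi_U\varphi_{\tilde U}=0$. Assumption 3 and continuity give (2).

If the second triple is the translate of the first by $v$, then $\tilde F=e^{it\cdot v}F$. Thus $\varphi_U=e^{it\cdot v}\varphi_{\tilde U}$ on a dense set, and so everywhere. Both errors have mean zero, so $v=0$.

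(ii) Translate the second triple so that $\mathbb E\tilde\mu(\tilde E)=0$. Draw $E$ and $\tilde E$ independently, and set $M=\mu(E)+\tilde\mu(\tilde E)$. Balance says that $\mathbb E[g(E)\mid M]=\mathbb E[\tilde g(\tilde E)\mid M]$. Call this function $m(M)$.

Let $(E_1,\tilde E_1)$ and $(E_2,\tilde E_2)$ be conditionally independent draws from the law of $(E,\tilde E)$ given $M$, and set

$$
Y=g(E_1)+\tilde g(\tilde E_2)-m(M).
$$

Then $\mathbb E[Y\mid E_1,\tilde E_1]=g(E_1)$ and $\mathbb E[Y\mid E_2,\tilde E_2]=\tilde g(\tilde E_2)$. So $(Y,M)$ satisfies (1) with latent variable $E_1$ and error $\tilde\mu(\tilde E_1)$. It also satisfies (1) with latent variable $\tilde E_2$ and error $\mu(E_2)$. Centering the latter error translates the second triple. Assumption 3 holds because $F\tilde F$ is nonzero on a dense set. ∎

### A.2 A cancellation lemma

**Lemma A.1.** Let $\Sigma$ be continuous on a Borel set $D\subset\mathbb R^2$.

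(a) Let $w$ be integrable on $D$ with zero image under $\Sigma$, and let $\Omega\subset D$ be Borel. Suppose that, after a null set is removed from $D$, no point of $\Omega$ shares its image with another point of $D$. Then $w=0$ almost everywhere on $\Omega$.

(b) Suppose that $D$ and $\Sigma$ are symmetric in $(x,y)$, that $D\supset K\times K$ for an interval $K$, and that $\Sigma$ is injective on $D\cap\{x>y\}$ outside a null set. Let $a$ and $d$ be integrable $\mathbb R^2$-valued functions, where $a$ on $K$ is not almost everywhere confined to a line through the origin. If $[a(x),d(y)]$ has zero image, then $d=ca$ almost everywhere on $K$ for some constant $c$.

*Proof.* (a) Let $B\subset\Omega$ be compact and disjoint from the null set. Then $\Sigma^{-1}(\Sigma(B))$ differs from $B$ by a null set, so $\int_Bw=0$. Inner regularity gives the claim.

(b) Fold $D$ onto $\{x>y\}$ and apply (a). This gives

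$$
[a(x),d(y)]+[a(y),d(x)]=0\quad\text{for almost every }(x,y)\in K^2 .
$$

Choose $y_1,y_2$ such that $a(y_1)$ and $a(y_2)$ are linearly independent and the identity holds for almost every $x$. Solving the two equations gives $d=La$ almost everywhere, for a constant matrix $L$. The bilinear form $[p,Lq]+[q,Lp]$ vanishes at almost every pair $(a(x),a(y))$, so it vanishes identically. Hence $[p,Lp]=0$ for every $p$, and $L$ is a multiple of the identity. ∎

### A.3 Proof of Theorem 1

Let $(\tilde f,\tilde\mu,\tilde g)$ be a triple in the same class that is balanced with the true one. Translate both so that their supports start at $0$ and $\mu(0)=\tilde\mu(0)=0$. Put

$$
\psi(x)=\pm\{\mu_s(x)-\mu_s'(0)x\},\qquad \tilde\psi(y)=\pm\{\tilde\mu_s(y)-\mu_s'(0)y\},
$$

with the common sign chosen so that $\psi'$ is strictly increasing near $0$. Note that $\psi(0)=\psi'(0)=0$. Applying a linear map to (3) shows that $w$ has zero image under

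$$
(x,y)\mapsto\big(x+y,\ \psi(x)+\tilde\psi(y)\big).
$$

An *arc* is a function $\chi(y)=\psi(\tau+y)-\psi(\tau)$ or $\chi(y)=\tilde\psi(\tau+y)-\tilde\psi(\tau)$, defined for small $y\ge0$. For an arc, set

$$
H_z(y)=\psi(z-y)+\chi(y),\qquad 0\le y\le z.
$$

Every arc is of at least one of the following types, for all small $z$.

- (I) $\chi'(0)>0$. Then $H_z$ is strictly increasing.
- (D) $\chi'\le0$ near $0$. Then $H_z$ is strictly decreasing.
- (C) $\chi'(0)=0$ and $H_z$ is strictly convex.

Only the case $\chi'(0)=0$ needs checking. In $\mathcal B_1$, $\chi'$ is either nonincreasing near $0$, which gives (D), or nondecreasing, which gives (C). In $\mathcal B_2$, $\chi''(0)<0$ gives (D), and $\chi''(0)\ge0$ gives (C) because $\psi''(0)>0$.

**Lemma A.2.** Let $\chi$ be an arc. Let $d$ be an integrable $\mathbb R^2$-valued function that does not vanish almost everywhere on any interval $(0,\eta)$. Suppose that $[a(x),d(y)]$, restricted to $T=\{x,y\ge0,\ x+y<\delta\}$, has zero image under $(x+y,\psi(x)+\chi(y))$. Then, near $0$, $\chi=\psi$ and $d=ca$ almost everywhere for some $c\ne0$.

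*Proof.* Shrink $\delta$ so that $\psi'$ is strictly increasing on $[0,\delta]$ and the type of $\chi$ applies for $z<\delta$. The endpoint values of $H_z$ are $\psi(z)$ and $\chi(z)$. A strictly monotone or strictly convex function takes any value above its smaller endpoint value at most once. By Lemma A.1(a), $[a(x),d(y)]=0$ almost everywhere on the relatively open set

$$
\Omega=\big\{(x,y)\in T:\ \psi(x)+\chi(y)>\min\{\psi(x+y),\chi(x+y)\}\big\}.
$$

Since $f>0$ almost everywhere and $g$ is strictly monotone, no nonzero vector is parallel to $a(x)$ for almost every $x$ in an interval. Consequently, whenever $\Omega$ contains a rectangle $A\times B$, $d$ vanishes almost everywhere on $B$.

If $\chi(z)<\psi(z)$ for some $z\in(0,\delta)$, then $\Omega$ contains a neighborhood of $(z,0)$ in $T$. Then $d$ vanishes near $0$, which is excluded. If $\chi(z)>\psi(z)$, then $\Omega$ contains a neighborhood of $(0,z)$, so $d$ vanishes near $z$. Thus $d=0$ almost everywhere on $\{\chi\ne\psi\}$, and the hypothesis remains true with $\psi$ in place of $\chi$.

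The map $(x+y,\psi(x)+\psi(y))$ is symmetric. By strict convexity it is injective on $T\cap\{x>y\}$. Lemma A.1(b) gives $d=ca$ on $(0,\delta/2)$, and necessarily $c\ne0$. Hence $d\ne0$ almost everywhere on that interval, which forces $\chi=\psi$ there. ∎

*Step 1. The triples agree near the endpoint.* Lemma A.2, with $\chi=\tilde\psi$ and $d=\tilde a$, gives $\tilde\psi=\psi$ and $\tilde a=ca$ near $0$. Here $c>0$.

*Step 2. The agreement extends to the whole support.* Let $\tau>0$ be the supremum of the points $x$, belonging to both supports, such that $\tilde\psi=\psi$ and $\tilde a=ca$ almost everywhere on $[0,x]$. Suppose, for a contradiction, that $\tau$ is finite and at least one support extends beyond it.

From the balance relation, subtract $c$ times the balance relation of the true triple with itself. The contributions from $y\le\tau$ cancel. Hence the following two measures are equal:

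- the image of $f(x)\tilde f(y)\{\tilde g(y)-g(x)\}\mathbf 1\{y>\tau\}$ under $(x+y,\psi(x)+\tilde\psi(y))$;
- the image of $cf(x)f(y)\{g(y)-g(x)\}\mathbf 1\{y>\tau\}$ under $(x+y,\psi(x)+\psi(y))$.

Restrict both to the strip where the first coordinate lies in $(\tau,\tau+\delta)$. Only $x<\delta$ and $y<\tau+\delta$ contribute. By continuity, $\tilde g(\tau)=g(\tau)\ne g(0)$. For small $\delta$, both expressions in braces therefore have one strict sign. If either support ended at $\tau$, one measure would vanish and the other would not. So both supports continue past $\tau$.

Let $\chi$ and $\tilde\chi$ be the two arcs starting at $\tau$, with associated functions $H_z$ and $\tilde H_z$. Since the weights have one sign, the support of each measure within the strip is the full image of the corresponding triangle. Thus $H_z$ and $\tilde H_z$ have the same range for every $z\in(0,\delta)$. Also $\chi'(0)=\tilde\chi'(0)$, because both curves are $C^1$ and agree to the left of $\tau$.

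We claim that $\chi=\tilde\chi$ near $0$. If the common slope is positive, then $\chi(z)=\max H_z=\max\tilde H_z=\tilde\chi(z)$. Otherwise each arc has type (D) or (C). It then suffices to show that, for small $y>0$,

$$
\chi(y)=\sup_{y\le z<\delta}\{\min H_z-\psi(z-y)\}, \tag{A.1}
$$

since the same formula applies to $\tilde\chi$. The right side of (A.1) is at most $\chi(y)$, with equality if $y$ minimizes some $H_z$.

For type (D), take $z=y$. For type (C), choose the small $x\ge0$ with $\psi'(x)=\max\{\chi'(y),0\}$, and take $z=x+y$. This is possible, with $z<\delta$, for small $y$. Either $H_z'(y)=0$, or $y=z$ and $H_z'(y)<0$. In both cases $y$ minimizes the convex function $H_z$. This proves the claim.

Now put $d(y)=\tilde a(\tau+y)-ca(\tau+y)$. By the definition of $\tau$, $d$ does not vanish almost everywhere near $0$. The equality of the two measures is the remaining hypothesis of Lemma A.2. Hence $\psi(\tau+y)-\psi(\tau)=\psi(y)$ for small $y$, which contradicts condition (b).

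It follows that the supports coincide, $\tilde\psi=\psi$, and $\tilde a=ca$ throughout. Both densities integrate to one, so $c=1$.

*Step 3. The remaining sources.* Fix a source $j$ and let $h=\tilde\mu_j-\mu_j$, so that $h(0)=0$. Multiply the zero image of $w$ under (3) by the $j$th coordinate, and project to the plane as before. On any region where $x+y$ is bounded, this shows that $w(x,y)\{\mu_j(x)+\tilde\mu_j(y)\}$ has zero image under $(x+y,\psi(x)+\psi(y))$. By antisymmetry, so does $w(x,y)\{\mu_j(x)+\mu_j(y)\}$. Subtracting, $[a(x),h(y)a(y)]$ has zero image.

Suppose $h\not\equiv0$, and let $\tau=\inf\{y:h(y)\ne0\}$. Apply Lemma A.2 to the arc of $\psi$ at $\tau$, with $d(y)=h(\tau+y)a(\tau+y)$. If $\tau>0$, the conclusion contradicts condition (b). If $\tau=0$, it says that $h$ is a nonzero constant near $0$, which contradicts $h(0)=0$.

Hence $\tilde\mu=\mu$. Proposition 1(i) completes the proof. ∎

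### A.4 Proof of Theorem 2

Let $(\tilde f,\tilde\mu,\tilde g)\in\mathcal A$ be balanced with the true triple. Define

$$
D=\{(x,y)\in J\times\tilde J:\ \mu'(x)\ne\tilde\mu'(y)\}.
$$

This set is open. It has full measure in $J\times\tilde J$ because $\mu'$ is analytic and nonconstant. Both derivative vectors have average one, so they are linearly independent on $D$. Thus $\Sigma$ is an immersion there.

A *coincidence* is an analytic local diffeomorphism $(x,y)\mapsto(\bar x,\bar y)$, from an open square $V\subset D$ into $D$, that has no fixed point and satisfies

$$
\mu(x)+\tilde\mu(y)=\mu(\bar x)+\tilde\mu(\bar y). \tag{A.2}
$$

Averaging the coordinates gives $x+y=\bar x+\bar y$.

**Lemma A.3.** Let $D_0\subset D$ be open. Either $\Sigma$ is injective on $D_0$ outside a null set, or there is a coincidence with domain and range in $D_0$.

*Proof.* Take a countable basis of open squares in $D_0$, on each of which $\Sigma$ is an embedding. Suppose the set of points that share their image with another point of $D_0$ is not null. Then there are disjoint basis squares $V_1,V_2$ such that $\Sigma$ maps a non-null subset of $V_1$ into $\Sigma(V_2)$.

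Locally, the surface $\Sigma(V_2)$ is the zero set of analytic functions. An analytic function on a connected open set that vanishes on a non-null subset vanishes identically. Hence $\Sigma$ maps some open square $V\subset V_1$ into $\Sigma(V_2)$. Composing with the inverse of $\Sigma|_{V_2}$ gives a coincidence. ∎

The next lemma is the central step. The construction of the polynomial $Q$ is the classical argument for Lie's theorem. The contradiction arises because the same curve appears on both sides of (A.2).

**Lemma A.4.** If $\tilde\mu$ is not affine, there is no coincidence for which $dx,dy,d\bar x,d\bar y$ are pairwise linearly independent.

*Proof.* Suppose there is one. Since $\mu(J)$ lies in no plane, we can choose two linear functionals on $\mathbb R^S$ with the following properties. Their values $u,v$ along $\mu'$ are such that $1,u,v$ are linearly independent functions on $J$. Their values $\tilde u,\tilde v$ along $\tilde\mu'$ are such that $\tilde u$ is nonconstant.

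Write $(x_1,x_2,x_3,x_4)=(x,y,\bar x,\bar y)$. Let $(u_i,v_i)$ equal $(u,v)(x_i)$ for $i=1,3$ and $(\tilde u,\tilde v)(x_i)$ for $i=2,4$. Primes denote derivatives with respect to $x_i$. Put $\omega_i=\epsilon_i\,dx_i$ with $(\epsilon_i)=(1,1,-1,-1)$. Differentiating (A.2) gives

$$
\sum_i\omega_i=\sum_iu_i\omega_i=\sum_iv_i\omega_i=0. \tag{A.3}
$$

*The four points are collinear.* Shrink $V$ so that $u_1\ne u_2$. Then all four $u_i$ are distinct. Indeed, if $u_i=u_j$ with $i\neq j$, the relation $\sum_k(u_k-u_i)\omega_k=0$ involves only two independent forms, and so forces all four to be equal.

Define analytic functions $p,q$ on $V$ by $v_i=pu_i+q$ for $i=1,2$. By (A.3), $\sum_i(v_i-pu_i-q)\omega_i=0$. Independence of $\omega_3$ and $\omega_4$ then gives $v_i=pu_i+q$ for all four $i$. Differentiating,

$$
(v_i'-pu_i')\,dx_i=u_i\,dp+dq. \tag{A.4}
$$

*The pair $(p,q)$ is a coordinate system.* Taking the wedge product of (A.4) for $i=1,2$,

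$$
(v_1'-pu_1')(v_2'-pu_2')\,dx\wedge dy=(u_1-u_2)\,dp\wedge dq .
$$

If either factor on the left vanished identically, $p$ would not depend on $x$. For the first factor this follows from $\partial_xp=(v_1'-pu_1')/(u_1-u_2)$. For the second it follows from $\tilde u'\not\equiv0$. But then, at fixed $y$, the equation $v_1-v_2=p(u_1-u_2)$ would make $1,u,v$ linearly dependent.

So, after shrinking $V$, $(p,q)$ are coordinates. The right side of (A.4) is then nonzero, and

$$
\omega_i=r_i(u_i\,dp+dq),\qquad r_i=\frac{\epsilon_i}{v_i'-pu_i'}\ne0 .
$$

The first two relations in (A.3) become $\sum_ir_i=\sum_ir_iu_i=\sum_ir_iu_i^2=0$.

*A polynomial.* Consider

$$
\Phi(\lambda,p,q)=\sum_i\frac{r_i}{\lambda-u_i}.
$$

The three identities give $\Phi=O(\lambda^{-4})$ as $\lambda\to\infty$. Hence $\Phi=\kappa(p,q)/\prod_i(\lambda-u_i)$ with $\kappa\ne0$. Thus $\Pi=1/\Phi$ is a polynomial of degree four in $\lambda$, with coefficients analytic in $(p,q)$.

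For fixed $\lambda$, each form $\omega_i/(\lambda-u_i)$ is closed, being a function of $x_i$ times $dx_i$. Since $\sum_ir_i=0$, their sum is $\Phi\cdot(\lambda\,dp+dq)$. Therefore $\partial_p\Phi=\lambda\partial_q\Phi$, and hence

$$
\partial_p\Pi=\lambda\,\partial_q\Pi .
$$

In particular, $\partial_p^5\Pi=\lambda^5\partial_q^5\Pi$. The left side has degree at most four in $\lambda$, so $\partial_q^5\Pi=0$. All fifth derivatives in $(p,q)$ then vanish, and $\Pi$ is a polynomial in $(\lambda,p,q)$. The displayed equation now implies that

$$
\Pi(\lambda,p,q)=Q(\lambda,p\lambda+q)
$$

for a polynomial $Q$ in two variables.

*The contradiction.* Let $Q_1,Q_2$ be the partial derivatives of $Q$. The residue of $\Phi$ at $\lambda=u_i$ is $r_i$. Therefore

$$
\epsilon_i(v_i'-pu_i')=\frac1{r_i}=Q_1(u_i,v_i)+p\,Q_2(u_i,v_i).
$$

By (A.4), $p$ can be varied with $x_i$ held fixed. Comparing coefficients of $p$ gives $-\epsilon_iu_i'=Q_2(u_i,v_i)$.

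For $i=1$, this says that $u'=-Q_2(u,v)$ on an open subset of $J$. For $i=3$, it says that $u'=Q_2(u,v)$ on an open subset of $J$. By analyticity, both identities hold throughout $J$. Hence $u$ is constant, a contradiction. ∎

*Step 1. The competing curve is not affine.* Suppose it is. After a translation, $\tilde\mu(y)=yc$, where $c$ has average one. Then $\tilde F$ and $\tilde G$ depend on $t$ only through $t\cdot c$. By (2),

$$
F(t)G(t')=G(t)F(t')\quad\text{whenever }t\cdot c=t'\cdot c .
$$

This holds first on the dense set where $\tilde F\ne0$, and then everywhere by continuity.

Write $\mu(x)=xc+h(x)$. The function $h$ takes values in the hyperplane of vectors with average zero, which is complementary to $c$. The last display therefore says that $[a(x),a(x')]$ has zero image under

$$
(x,x')\mapsto\big(x+x',\ h(x),\ h(x')\big).
$$

Any other point with the same image has the form $(x+P,x'-P)$, with $P\ne0$, $h(x+P)=h(x)$ and $h(x'-P)=h(x')$. For each $x$, only countably many $P$ satisfy the first equation, because $h$ is analytic and nonconstant. For each such $P$, only countably many $x'$ satisfy the second, because $\mu$ is not periodic.

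By Fubini's theorem, the map is injective outside a null set. Lemma A.1(a) gives $[a(x),a(x')]=0$ almost everywhere. Then $g(E)$ is constant, a contradiction.

*Step 2. Classification of coincidences.* Consider any coincidence. By Lemma A.4 and analyticity, one of the following four cases holds throughout its domain.

1. *$\bar y$ depends only on $y$.* Differentiating (A.2) in $x$ gives $\mu'(x)=\mu'(x+y-\bar y)$. Here $y-\bar y\ne0$ because there is no fixed point. So $\mu$ is periodic, which is excluded.

2. *$\bar x$ depends only on $x$.* Differentiating in $y$ gives $\tilde\mu'(y)=\tilde\mu'(y+x-\bar x)$. Differentiate this in $x$. Since $\tilde\mu''$ has only isolated zeros, $x-\bar x$ is constant. This reduces to case 1.

3. *$\bar x$ depends only on $y$.* Differentiating in $x$ gives $\mu'(x)=\tilde\mu'(x+y-\bar x)$. Fix $y$. By analytic continuation and maximality of $J$ and $\tilde J$, the curve $\tilde\mu$ is a translate of $\mu$. If $\tilde\mu=\mu$, the absence of a period forces $(\bar x,\bar y)=(y,x)$.

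4. *$\bar y$ depends only on $x$.* Differentiating in $y$ gives the same conclusions as in case 3.

*Step 3. Conclusion.* Since $g(E)$ is not constant, $w$ does not vanish almost everywhere. By Lemmas A.1(a) and A.3, a coincidence exists. By Step 2, we may translate the competing triple so that $\tilde\mu=\mu$.

Every coincidence is now the interchange of $x$ and $y$. None has both its domain and its range in $D_0=D\cap\{x>y\}$. By Lemma A.3, $\Sigma$ is injective on $D_0$ outside a null set. Lemma A.1(b) shows that $\tilde a$ is a constant multiple of $a$, and the constant is one because both densities integrate to one. Proposition 1(i) completes the proof. ∎

### A.5 Proof of Theorem 3 and Corollary 1

For part (i), keep $\mu$ and define the second triple by

$$
\tilde a(e)=\tfrac12\{a(e)+a(e-P)\}.
$$

Then $(\tilde F,\tilde G)=\tfrac12(1+e^{it\cdot v})(F,G)$, so the triples are balanced. They are not translates, because $v\neq0$ and so $|\tilde F|\not\equiv|F|$.

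Under the additional conditions, $\tilde f$ is positive inside the interval $I\cup(I+P)$. The function $\tilde g$ is a ratio of continuous functions there, and it equals $g$ or $g(\cdot-P)$ near each finite endpoint. So the second triple lies in $\mathcal B_j$.

For part (ii), fix $t$ and write $A=t\cdot c$ and $B=t\cdot\gamma$. The function $\exp\{iAe+(iB-1)\psi_\rho(e)\}$ vanishes at $\pm\infty$, so its derivative integrates to zero. This gives

$$
iA\,F_\rho(t)=(1-iB)\,G_\rho(t).
$$

The coefficients do not involve $\rho$, so any two of the triples are balanced. Each $\mu_\rho(E)$ has an exponential moment, so $F_\rho$ is nonzero on a dense set. Since $\psi'$ is strictly increasing, the functions $g_\rho(e)=\psi'(e/\rho)$ for different $\rho$ are not translates of one another.

In both parts, Proposition 1(ii) converts balance into observational equivalence. This proves Theorem 3.

Corollary 1(i) follows from Theorem 2 and Theorem 3(i). For Corollary 1(ii), suppose $\mu_1'$ has no period shorter than $I$. It is then nonconstant and analytic, so it is strictly monotone to the right of $e_0$. A recurrence would extend by analyticity to a period shorter than $I$. Hence Theorem 1 applies. Conversely, if there is such a period, apply Theorem 3(i) with a continuous, light-tailed density that is positive inside $I$. ∎

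### A.6 Proof of Proposition 2

Let $\psi=\mu_1$, and let $\tilde\psi=\tilde\mu_1$ belong to a balanced triple in $\mathcal C$. Each function $x\mapsto\psi(x)+\tilde\psi(z-x)$ is strictly convex. If the ranges of $\psi'$ and $\tilde\psi'$ were disjoint, each would be strictly monotone, and Lemma A.1(a) would make $g$ constant. So the ranges overlap in an open interval.

For $p$ in the overlap, define $x(p)$ and $y(p)$ by $\psi'(x)=\tilde\psi'(y)=p$. When $z=x(p)+y(p)$, the convex function above has compact sublevel sets. Balance and continuity give

$$
\int_{\{x:\ \psi(x)+\tilde\psi(z-x)\le h\}}w(x,z-x)\,dx=0 \tag{A.5}
$$

for all such $z$ and all $h$. Letting $h$ decrease to the minimum gives $g(x(p))=\tilde g(y(p))$.

Both regressions are affine, and $x(p)$ and $y(p)$ are increasing. After a translation, therefore, $y(p)=\rho x(p)$ and $\tilde g(\rho x)=g(x)$ for some $\rho>0$. At each end of the overlap one of $x(p),y(p)$ diverges, so both do. Hence we may take $\tilde\psi(y)=\rho\psi(y/\rho)$ on $\mathbb R$. If $\rho=1$, Lemma A.1(b) gives $\tilde a=a$.

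Suppose $\rho\ne1$. Fix $m$, and put $x=m+\rho d$ and $y=\rho(m-d)$. Let

$$
H(d)=\psi(m+\rho d)+\rho\psi(m-d),\qquad \phi=\log f,\qquad \eta(m)=\log\tilde f(\rho m).
$$

Here $w$ is a nonzero constant times $d\cdot f(x)\tilde f(y)$. Differentiating (A.5) in $h$ shows that the smooth function

$$
L(d)=\phi(m+\rho d)+\eta(m-d)-\log\{H'(d)/d\}
$$

takes equal values at points where $H$ takes equal values. So $L$ is even in the smooth coordinate $\operatorname{sign}(d)\{H(d)-H(0)\}^{1/2}$. It follows that $L(d)-L(0)$ is a multiple of $H(d)-H(0)$, up to $O(d^4)$. Thus

$$
L'(0)=0,\qquad L'''(0)=\frac{H'''(0)}{H''(0)}L''(0)=(\rho-1)\frac{\psi'''(m)}{\psi''(m)}L''(0).
$$

Write $\simeq$ for equality up to a function of $m$ determined by $\psi$ and $\rho$. The first equation gives $\eta'\simeq\rho\phi'$. Hence $L''(0)\simeq(\rho^2+\rho)\phi''$ and $L'''(0)\simeq(\rho^3-\rho)\phi'''$. The second equation becomes

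$$
(\rho^3-\rho)\,\psi''\cdot(\phi''/\psi'')'\simeq0 .
$$

So $(\phi''/\psi'')'$ is determined by $\psi$ and $\rho$. Three integrations determine $\phi$ up to a linear combination of $1$, $e$ and $\psi(e)$. ∎

### A.7 Proof of Proposition 3

The population criterion is

$$
D(\theta)=\int|\varphi_U|^2\,|GF_\theta-FG_\theta|^2\,d\pi .
$$

It is continuous by dominated convergence. It vanishes exactly when $\theta$ is balanced with the true triple. By Theorem 1 or Theorem 2, and by centering, its only zero is $\theta_0$.

The sample means of $e^{it\cdot M}$ and $Ye^{it\cdot M}$ converge almost surely in $L^2(\pi)$, by the strong law in a separable Hilbert space. Since $F_\theta$ and $G_\theta$ are uniformly bounded, $\sup_\Theta|D_n^{1/2}-D^{1/2}|\to0$ almost surely. Compactness gives the result. ∎

### A.8 Proof of Theorem 4

All series in this proof are formal. Let

$$
Z(u,v)=\mathbb E\exp\{u\xi+v(\ell\xi+q\xi^2)\},\qquad m=Z_u/Z .
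$$

Assumption 2 gives $R=bm$. Since $Z_v=\ell Z_u+qZ_{uu}$,

$$
m_v=\ell m_u+q(m_{uu}+2mm_u). \tag{A.6}
$$

Multiplying by $b$ gives (5).

Suppose the system has rank below three for every $N$. Then there is a nonzero $(A,B,C)$ such that

$$
Am_u+Bm_{uu}+C(m^2)_u=0\quad\text{modulo }v^2 .
$$

We have $m(u,0)=\operatorname{Var}(E)u+O(u^2)$, so $B=0$ would force $A=C=0$. Normalize $B=1$ and integrate in $u$. For some series $c(v)$,

$$
m_u=c(v)-Am-Cm^2\quad\text{modulo }v^2. \tag{A.7}
$$

At $v=0$ this gives $m_{uu}=-(A+2Cm)m_u$. Equation (A.6) then becomes

$$
m_v=m_u\Lambda,\qquad \Lambda=\ell-qA+2q(1-C)m .
$$

We compute $m_{uv}$ at $v=0$ in two ways. Differentiating the last display in $u$ gives $m_{uu}\Lambda+2q(1-C)m_u^2$. Differentiating (A.7) in $v$ gives $c'(0)+m_{uu}\Lambda$. Therefore

$$
2q(1-C)\,m_u(u,0)^2=c'(0).
$$

If $C\ne1$, then $m_u(u,0)$ is constant. All cumulants of $E$ above the second vanish, so $E$ is normal.

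If $C=1$, then (A.7) reads $Z_{uu}+AZ_u-c(0)Z=0$ at $v=0$. Thus $\xi^2+A\xi-c(0)$ is orthogonal to every polynomial in $\xi$, including itself. Then $E$ takes at most two values, contrary to Assumption 1.

Hence, for nonnormal $E$, the rank is three for all large $N$. For such $N$, the least-squares solution is a smooth function of finitely many sample moments near their population values, where it equals $(\ell,q,r)$. Moreover,

$$
k_{10}\,q/r=b^2\operatorname{Var}(E)=\beta^2>0,
$$

and $k_{10}$ has the sign of $\beta$. The central limit theorem and the delta method complete the proof. ∎
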